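\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\F}{\mathcal F}
\newcommand{\J}{\mathcal J}

\title{Large deviations of stochastic gradient descent with multiplicative noise: log-normal decay and the golden-ratio step size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under uniformly light-tailed gradient noise, the probability that stochastic gradient descent (SGD) misses a fixed neighborhood of the minimizer can decay exponentially in the iteration count $k$. In regression, the noise grows with the distance to the solution, and that theory does not apply. We determine what replaces it. For every smooth strongly convex cost, and noise that grows linearly and has Weibull tails of index $p\ge1$, we find the order of the log-probability of failure for all polynomially decaying step sizes. We also find the best order that any deterministic step-size sequence can sustain. It is always sublinear in $k$. For least squares with Gaussian data we obtain the exact constants. The classical step size $a/k$ fails with probability $\exp(-\Theta(\log^2k))$, and Polyak--Ruppert averaging fails more often still. The best decay over all step-size sequences is $\exp(-(\mathbf I^\star+o(1))k^{0.618\ldots})$, where the power is the reciprocal of the golden ratio and $\mathbf I^\star$ is explicit. It is attained by a step size proportional to $k^{-0.618\ldots}$.
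\end{abstract}

\section{Introduction}

Large deviations theory measures how quickly the probability of a rare event vanishes along a stochastic process \citep{DZ}. For an algorithm whose iterates $X_k\in\mathbb R^d$ converge to a point $x^\star$, the rare event of most direct interest is that the algorithm is still inaccurate after many iterations. Given a tolerance $\delta>0$, define the \emph{failure exponent}
\begin{equation}\label{eq:R}
R_k=-\log\Pp\left(\|X_k-x^\star\|>\delta\right).
\end{equation}
Its order of growth in $k$ is called the speed, and the leading constant is the inaccuracy rate.

We study \eqref{eq:R} for the SGD method
\begin{equation}\label{eq:sgd}
X_{k+1}=X_k-\alpha_k\left(\nabla f(X_k)-Z_k\right),
\end{equation}
where $f$ is $L$-smooth and $\mu$-strongly convex, $\alpha_k$ is the step size, and $Z_k$ is zero-mean noise. \citet{BJK} showed that $R_k$ grows at least linearly for suitable step sizes of order $1/k$, provided that the noise is sub-Gaussian uniformly over the iterates. They also computed the exact rate for quadratic costs with iterate-independent noise.

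One of their motivations was the sampling noise of machine learning. The simplest instance is least squares with Gaussian features $u_k$ of covariance $H$ and Gaussian label noise $\sigma\varepsilon_k$, for which
\begin{equation}\label{eq:lsnoise}
Z_k=(H-u_ku_k^\top)(X_k-x^\star)+\sigma\varepsilon_ku_k .
\end{equation}
This noise is only sub-exponential, and it is \emph{multiplicative}: its scale grows with $\|X_k-x^\star\|$. Neither of their results covers it. We ask how fast $R_k$ grows under such noise, and which step sizes make it grow fastest.

\textbf{Contributions}. We answer both questions up to constant factors for general costs, and with exact constants for Gaussian least squares. Suppose that $\|Z_k\|/(1+\|X_k-x^\star\|)$ has a tail of the form $\exp(-\Theta(z^p))$, $p\geq1$. For step sizes of order $k^{-\gamma}$, the speed is $k^{\min\{\gamma,(1-\gamma)(1+p\gamma)\}}$ when $\gamma<1$, and $(\log k)^{1+p}$ when $\gamma=1$ (Theorem~\ref{thm:poly}). The best of these speeds is $k^{\gamma_p}$, where
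\begin{equation}\label{eq:gp}
\gamma_p=\frac{p-2+\sqrt{p^2+4}}{2p},\qquad \gamma_1=\frac{\sqrt5-1}{2},\qquad\gamma_2=\frac1{\sqrt2}.
\end{equation}
Our main result is that no deterministic sequence of step sizes, monotone or not, sustains a higher speed (Theorem~\ref{thm:main}). Exponential decay is therefore impossible on \emph{every} problem of this kind, including those with conditionally Gaussian noise.

Gaussian least squares has $p=1$. Here we compute $R_k$ up to a factor $1+o(1)$, in every dimension and for every feature covariance (Theorem~\ref{thm:ls}). For example, $\alpha_k=a/k$ gives
\[
\Pp\left(\|X_k-x^\star\|>\delta\right)=\exp\Big(-(0.394\ldots+o(1))\,\frac{a\mu^2}{L}\log^2k\Big).
\]
For $\delta\le\sigma/\sqrt L$, we then identify a step size $a^\star k^{-\gamma_1}$ that is optimal among all sequences, constant included (Theorem~\ref{thm:opt}). Finally, we find the exact exponent of the Polyak--Ruppert average, whose speed is only $(\log k)^{1+\gamma}$ (Theorem~\ref{thm:avg}). The two standard ways to reach mean-square error $O(1/k)$ thus both have only quasi-polynomially small failure probabilities.

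The closest earlier results are concentration bounds for stochastic approximation with multiplicative noise. \citet{CMZ} treat bounded multiplicative noise. They prove Weibull-type bounds for step sizes of order $1/k$ and show that lighter tails are impossible in general. \citet{KZ} show that averaging can produce tails heavier than any Weibull tail. \citet{AMZ} classify the tails for general step sizes, give worst-case examples, and treat unbounded noise for step sizes of order $1/k$. The idea that a run of expansive steps produces heavy tails is present in these works. For constant step sizes, it underlies the results of \citet{GSZ}, \citet{HM} and \citet{Durmus}. Our bounds hold from both sides on each individual problem, at a fixed tolerance. To our knowledge, the exact exponents for decreasing step sizes and the optimization over all step-size sequences are new.

A second line of work concerns large deviations proper. \citet{Kushner} and \citet{Hult} study trajectories of stochastic approximation over windows of length of order $1/\alpha_k$, started from a given point. \citet{Azizian} study small constant step sizes. The term of order $1/\alpha_k$ in our formulas is of this classical type. The other term comes from the first $o(k)$ iterations, which such a window does not contain. \citet{Armacki} bound long-term tails for non-convex costs with bounded gradients. \citet{vanParys} optimizes the failure exponent for non-smooth convex costs, with uniformly sub-Gaussian noise and a known horizon.

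Section~2 introduces the model and two basic lemmas. Section~3 states the results for general costs, and Section~4 those for least squares. Section~5 proves the two results on arbitrary step sizes, and Section~6 concludes. All remaining proofs are in the Appendix.

\section{Setup and preliminaries}

The initial point $X_1$ is deterministic. A \emph{schedule} is any deterministic sequence of positive step sizes $(\alpha_k)_{k\ge1}$. A schedule is \emph{polynomial} if
\begin{equation}\label{eq:poly}
\alpha_k=\frac{a}{(k+b)^\gamma},\qquad a>0,\quad b\ge0,\quad 0<\gamma\le1 .
\end{equation}

\begin{assumption}\label{as:f}
The cost $f:\mathbb R^d\to\mathbb R$ is $\mu$-strongly convex with an $L$-Lipschitz gradient. Its minimizer is $x^\star$.
\end{assumption}

Let $\F_k$ be the history before $Z_k$ is drawn, and write
\[
D_k=X_k-x^\star,\qquad \xi_k=\frac{\|Z_k\|}{1+\|D_k\|},\qquad A_{l,k}=\sum_{t=l}^{k-1}\alpha_t,\qquad A_k=A_{1,k}.
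\]
The letters $c,C$ denote positive constants that may change from line to line. We write $x_k\asymp y_k$ if the ratio eventually lies between two such constants, and $x_k\sim y_k$ if it tends to one.

\begin{assumption}\label{as:mean}
Given $\F_k$, the noise $Z_k$ has mean zero, and its law depends only on the value of $X_k$.
\end{assumption}

\begin{assumption}[Upper tail]\label{as:up}
For some $p\ge1$ and $c_1,C_1>0$, we have $\E[\exp(c_1\xi_k^p)\mid X_k=x]\le C_1$ for all $x$.
\end{assumption}

The last assumption says that this description of the noise is accurate. It is used only to bound failure probabilities from below.

\begin{assumption}[Lower tail]\label{as:low}\leavevmode
\begin{enumerate}
\item For some $C_2>0$, we have $\Pp(\xi_k\ge z\mid X_k=x)\ge\exp(-C_2z^p)$ for all $x$ and all $z\ge1$.
\item For some unit vector $v$ and all $z,r>0$, we have $\inf_{\|x-x^\star\|\le r}\Pp(v^\top Z_k\ge z\mid X_k=x)>0$.
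\end{enumerate}
\end{assumption}

\begin{example}
Zero-mean Gaussian noise whose covariance at $x$ has all its eigenvalues between two positive multiples of $(1+\|x-x^\star\|)^2$ satisfies Assumptions~\ref{as:mean}--\ref{as:low} with $p=2$.
\end{example}

\begin{example}[Gaussian least squares]\label{ex:ls}
Let $u_k\sim N(0,H)$ and $\varepsilon_k\sim N(0,1)$ all be independent, and let the labels be $u_k^\top x^\star+\sigma\varepsilon_k$, with $\sigma>0$. Let $\mu>0$ and $L$ be the smallest and largest eigenvalues of $H$. SGD on half the squared error reads
\begin{equation}\label{eq:ls}
D_{k+1}=D_k+\alpha_ku_k\left(\sigma\varepsilon_k-u_k^\top D_k\right).
\end{equation}
\end{example}

Example~\ref{ex:ls} satisfies all four assumptions with $p=1$. Indeed, \eqref{eq:lsnoise} gives $\xi_k\le C(1+\|u_k\|^2+\varepsilon_k^2)$. Next, write $D_k=\|D_k\|v$ with $\|v\|=1$, and let $y>0$. The event $\{v^\top u_k\ge y,\ \sigma\varepsilon_k\le-y\}$ has probability at least $e^{-C(1+y^2)}$ and forces $\xi_k\ge y^2-L$. Finally, for a fixed unit vector $v$ and $\|D_k\|\le r$, the event $\{v^\top u_k\ge1,\ \|u_k\|\le2,\ \sigma\varepsilon_k\ge z+(L+2)r\}$ forces $v^\top Z_k\ge z$.

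\subsection{Distance to solution recursion}

Moments of order $\lambda$ contract once the step size is small compared with $1/\lambda$.

\begin{lemma}\label{lem:step}
Let Assumptions~\ref{as:f}--\ref{as:up} hold. For every $r>0$ and $\eta\in(0,1)$ there is $\theta>0$ such that, if $\lambda\ge1$ and $\lambda\alpha_t\le\theta$, then
\[
\E\left[\|D_{t+1}\|^\lambda\mid\F_t\right]\le
\begin{cases}e^{-(1-\eta)\mu\lambda\alpha_t}\|D_t\|^\lambda,&\|D_t\|>r,\\ 2r^\lambda,&\|D_t\|\le r.\end{cases}
\]
\end{lemma}

The proof is in Appendix~A. We apply the lemma from the last visit to the ball of radius $r<\delta$. Define
\[
O_{m,k}=\{\|D_t\|>r\text{ for all }m\le t\le k\},\qquad E_{\tau,k}=\{\|D_\tau\|\le r\}\cap O_{\tau+1,k}.
\]
For $m\le k$,
\begin{equation}\label{eq:split}
\Pp(\|D_k\|>\delta)\le\Pp(O_{m,k})+\sum_{\tau=m}^{k-1}\Pp\left(E_{\tau,k},\ \|D_k\|>\delta\right).
\end{equation}
Suppose that the schedule is nonincreasing. Iterating Lemma~\ref{lem:step} gives, for $1\le\lambda\le\theta/\alpha_m$,
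\begin{equation}\label{eq:O}
\E\left[\|D_k\|^\lambda 1_{O_{m,k}}\right]\le e^{-(1-\eta)\mu\lambda A_{m,k}}\,\E\|D_m\|^\lambda .
\end{equation}
When $\alpha_\tau\le\theta$, the same iteration with $\lambda=\theta/\alpha_\tau$ and Markov's inequality give
\begin{equation}\label{eq:E}
\Pp\left(E_{\tau,k},\ \|D_k\|>\delta\right)\le2\exp\Big(-\frac{\theta}{\alpha_\tau}\Big[\log\frac\delta r+(1-\eta)\mu A_{\tau+1,k}\Big]\Big).
\end{equation}

\subsection{Key technical lemma}

SGD can fail through one large jump, through a long sequence of small pushes, or through an explosion from which it has no time to recover. The next lemma, proved in Appendix~A, bounds the cost of each.

\begin{lemma}\label{lem:fail}
Let Assumptions~\ref{as:f}--\ref{as:low} hold and let $\delta>0$. There are constants $B,C_0$, independent of the schedule, with the following properties.
\begin{enumerate}
\item For all $k$, $R_{k+1}\le C_0(1+\alpha_k^{-p})$.
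\end{enumerate}
If $\alpha_t=O(t^{-\gamma})$ for some $\gamma>0$, there is also an index $t_0$, depending on the schedule, such that:
\begin{enumerate}\setcounter{enumi}{1}
\item $R_k\le C_0(k-l)$ whenever $t_0\le l<k$ and $A_{l,k}\ge1$;
\item $R_k\le C_0\sum_{t\in\J}\alpha_t^{-p}$ whenever $\J\subseteq\{t_0,\dots,k-1\}$ and $|\J|>BA_k$.
\end{enumerate}
\end{lemma}

\section{Large deviations speeds for SGD iterates $X_k$}

The number $\gamma_p$ in \eqref{eq:gp} is the positive root of $(1-\gamma)(1+p\gamma)=\gamma$. The left side equals $1$ at $\gamma=1-1/p$ and $0$ at $\gamma=1$, so
\begin{equation}\label{eq:gpid}
1-\frac1p<\gamma_p<1,\qquad\frac{\gamma_p}{1-\gamma_p}=1+p\gamma_p .
\end{equation}

\subsection{Polynomial step sizes}

\begin{theorem}\label{thm:poly}
Let Assumptions~\ref{as:f}--\ref{as:low} hold, with the schedule \eqref{eq:poly}. For every $\delta>0$,
\[
R_k\asymp\min\left\{k^\gamma,\,A_k^{1+p\gamma}\right\}\asymp
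\begin{cases}
k^\gamma,&0<\gamma\le\gamma_p,\\
k^{(1-\gamma)(1+p\gamma)},&\gamma_p\le\gamma<1,\\
(\log k)^{1+p},&\gamma=1.
\end{cases}
\]
The lower bound on $R_k$ does not require Assumption~\ref{as:low}.
\end{theorem}

The proof is in Appendix~B.

\subsection{Main result: arbitrary step sizes}

A general schedule may pause, oscillate, or behave differently on different time scales. The following lemma shows that none of this helps. It confines the total step length $A_k$ between two bounds, which become incompatible when the target rate $\varrho$ is large.

\begin{lemma}\label{lem:main}
Let Assumptions~\ref{as:f}--\ref{as:low} hold, let $\delta>0$, and put $s=\gamma_p$. Suppose that a schedule satisfies $\liminf_k k^{-s}R_k>\varrho>0$. Then $\alpha_t=O(t^{-s/p})$, and $\ell=\limsup_kA_k/k^{1-s}$ satisfies
\[
(\varrho/C)^{1/(ps+1-p)}\le\ell\le C/\varrho,
\]
where $C$ depends neither on the schedule nor on $\varrho$.
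\end{lemma}

Lemma~\ref{lem:main} is proved in Section~5. Since $ps+1-p>0$, it bounds $\varrho$ by a constant. Together with Theorem~\ref{thm:poly}, this gives our main result.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:f}--\ref{as:low} hold. For every $\delta>0$,
\[
0<\sup_{\text{schedules}}\ \liminf_{k\to\infty}\ -\frac1{k^{\gamma_p}}\log\Pp\left(\|X_k-x^\star\|>\delta\right)<\infty .
\]
The speed $k^{\gamma_p}$ is attained, for all $\delta$ at once, by every polynomial schedule with $\gamma=\gamma_p$.
\end{theorem}

\subsection{Discussions and interpretations}

\subsubsection{Origin of the exponent}
In $k$ iterations, SGD shrinks a large error by a factor $e^{\Theta(A_k)}$. It therefore fails at time $k$ if the error triples in each of the first $n\asymp A_k$ iterations. Tripling at time $t$ costs about $\alpha_t^{-p}$ in log-probability, for a total of about $n^{1+p\gamma}$. Quickly decaying steps make this early explosion cheap. Slowly decaying steps make a fluctuation just before time $k$ cheap, since it costs about $1/\alpha_k$. The two costs balance at $\gamma_p$. For $p=1$ the balance reads $1-\gamma^2=\gamma$.

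\subsubsection{High probability bounds}
Let $K(\delta,\beta)$ be the first iteration from which the failure probability stays at most $\beta$. Under uniformly sub-Gaussian noise, $K(\delta,\beta)=O(\log(1/\beta))$ is attainable \citep{BJK}. Under our assumptions, Theorem~\ref{thm:main} shows that every schedule has
\[
\limsup_{\beta\to0}\frac{K(\delta,\beta)}{(\log(1/\beta))^{1/\gamma_p}}>0,
\]
and that this order is attained. For $p=1$, the power $1/\gamma_1=1.618\ldots$ is the golden ratio.

\subsubsection{Known horizon and growing batches}
Theorem~\ref{thm:main} concerns the recursion \eqref{eq:sgd} with one schedule, chosen without reference to the horizon or the confidence level. It does not cover projections, restarts or data-dependent steps. Knowing the horizon $k$ removes the obstruction. Take all steps equal to $T/k$ with $T$ a large constant, and apply Lemma~\ref{lem:step} with $r=\delta/2$, $\eta=1/2$ and $\lambda=\theta k/T$. This gives $\E\|D_k\|^\lambda\le(2k+1)r^\lambda$, and hence $R_k\ge ck$.

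Increasing the batch size is often treated as interchangeable with decreasing the step size \citep{Smith}. For the failure probability the two differ: growing batches reach every speed $k^\gamma$ with $\gamma<1$.

\begin{proposition}\label{prop:batch}
Let Assumptions~\ref{as:f}--\ref{as:up} hold and let $\delta,\nu>0$. Run SGD with a constant step size $\alpha\le1/L$, averaging $\lceil t^\nu\rceil$ conditionally independent stochastic gradients at iteration $t$. Let $k\asymp T^{1+\nu}$ be the number of gradients used to compute $X_T$. Then, for large $T$,
\[
\Pp(\|X_T-x^\star\|>\delta)\le\exp\left(-c\,k^{\nu/(1+\nu)}\right).
\]
\end{proposition}

The proof is in Appendix~F.

\section{Gaussian least squares: analytical characterization of the rates}

This section concerns Example~\ref{ex:ls}. Let $\omega=3.591\ldots$ be the solution of $\log\omega=1+1/\omega$, and put
\[
\kappa_\gamma=\frac{\omega}{2(1+\gamma)(\gamma+\log\omega)^\gamma}.
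\]

\begin{theorem}\label{thm:ls}
Consider the schedule \eqref{eq:poly} and let $\delta>0$. If $\gamma\le\gamma_1$, suppose also that $\delta\le\sigma/\sqrt L$. Then
\begin{equation}\label{eq:exact}
R_k\sim\min\left\{\frac{\delta^2}{\sigma^2\alpha_k},\ \frac{\kappa_\gamma}{aL}\,(\mu A_k)^{1+\gamma}\right\}.
\end{equation}
In particular, $R_k\sim\kappa_1(a\mu^2/L)\log^2k$ for $\gamma=1$, where $\kappa_1=0.394\ldots$
\end{theorem}

The proof is in Appendix~D.

\begin{remark}
The second term involves both ends of the spectrum of $H$. An explosion is cheapest along the direction of largest curvature, and recovery is slowest along the direction of smallest curvature. This term does not depend on $\delta$ or $\sigma$. Hence, for $\gamma>\gamma_1$, the same asymptotics hold when the ball is replaced by any bounded neighborhood of $x^\star$.
\end{remark}

\subsection{The optimal step size}

\begin{theorem}\label{thm:opt}
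Let $0<\delta\le\sigma/\sqrt L$ and $s=(\sqrt5-1)/2$, and define
\[
\mathbf I^\star=\frac{\kappa_s^{\,s}}{1-s}\cdot\frac\mu L\left(\frac{L\delta^2}{\sigma^2}\right)^{1-s},\qquad\text{where }\ \frac{\kappa_s^{\,s}}{1-s}\approx2.19 .
\]
Every schedule satisfies $\liminf_kk^{-s}R_k\le\mathbf I^\star$. The schedule
\[
\alpha_k=a^\star k^{-s},\qquad a^\star=\frac{\delta^2}{\sigma^2\,\mathbf I^\star},
\]
satisfies $\lim_kk^{-s}R_k=\mathbf I^\star$.
\end{theorem}

The proof is in Section~5.

\subsection{Comparison with Polyak--Ruppert averaging}

For $1/2<\gamma<1$, the average $\overline X_k=k^{-1}\sum_{t\le k}X_t$ has the optimal asymptotic covariance \citep{PJ}. Its failure probability, however, is far larger than that of the last iterate, because an early explosion of size $k$ is enough to spoil it.

\begin{theorem}\label{thm:avg}
Consider the schedule \eqref{eq:poly} with $\gamma<1$. For every $\delta>0$,
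\[
-\log\Pp\left(\|\overline X_k-x^\star\|>\delta\right)\sim\frac{\kappa_\gamma}{aL}(\log k)^{1+\gamma}.
\]
\end{theorem}

The proof is in Appendix~E.

\section{Proofs of Lemma~\ref{lem:main} and Theorem~\ref{thm:opt}}

\subsection{Proof of Lemma~\ref{lem:main}}

We have $R_k\ge\varrho k^s$ for large $k$. Part 1 of Lemma~\ref{lem:fail} then gives, for large $t$,
\begin{equation}\label{eq:single}
\varrho t^s\le2C_0\alpha_t^{-p}.
\end{equation}
So $\alpha_t=O(t^{-s/p})$, and parts 2 and 3 apply. Enlarge $t_0$ so that $R_t\ge\varrho t^s$, $\alpha_t\le1$ and \eqref{eq:single} hold for all $t\ge t_0$.

\emph{Upper bound on $\ell$.} Starting at $t_0$, cut time into consecutive shortest blocks $[l,k)$ with $A_{l,k}\ge1$. Each block has $A_{l,k}\le2$. By concavity and part 2,
\[
k^{1-s}-l^{1-s}\ge(1-s)(k-l)k^{-s}\ge(1-s)\varrho/C_0 .
\]
Counting the blocks completed by a given time yields $\ell\le2C_0/((1-s)\varrho)$.

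\emph{Lower bound on $\ell$.} Let $\beta_1\ge\beta_2\ge\cdots$ be the decreasing rearrangement of $(\alpha_t)_{t\ge t_0}$. These numbers are positive and tend to zero. We claim that
\begin{equation}\label{eq:rearr}
\varrho k^s\le2C_0\,n\beta_n^{-p}\qquad\text{whenever }k\ge t_0\text{ and }n>BA_k .
\end{equation}
If the $n$ largest steps all occur before time $k$, this follows from part 3. Otherwise $\alpha_t\ge\beta_n$ for some $t\ge k$, and it follows from \eqref{eq:single}.

Fix $\epsilon_0>\ell$. Choose an integer $n_0$ so large that
\[
A_{t_0}+\sum_{n<n_0}\beta_n\le\frac{n_0}{4B},\qquad\Big(\frac{n_0}{2B\epsilon_0}\Big)^{1/(1-s)}\ge t_0,
\]
and that the following statement holds with $\epsilon=\epsilon_0$:
\begin{equation}\label{eq:boot}
A_k\le\frac{n_0}{4B}+\epsilon k^{1-s}\qquad\text{for all }k .
\end{equation}
Suppose that \eqref{eq:boot} holds for some $\epsilon\in(0,\epsilon_0]$. For $n\ge n_0$, take $k=\lfloor(n/(2B\epsilon))^{1/(1-s)}\rfloor$. Then $k\ge t_0$ and $BA_k\le3n/4$. By \eqref{eq:gpid}, $k^s\ge2^{-s}(n/(2B\epsilon))^{1+ps}$, so \eqref{eq:rearr} gives
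\begin{equation}\label{eq:beta}
\beta_n\le C\varrho^{-1/p}\epsilon^{s+1/p}\,n^{-s},\qquad n\ge n_0 .
\end{equation}
Since $A_k\le A_{t_0}+\sum_{n\le k}\beta_n$, statement \eqref{eq:boot} holds again, with the same $n_0$ and with $\epsilon$ replaced by $C_3\varrho^{-1/p}\epsilon^{s+1/p}$. Here $C_3$ depends only on $B$, $C_0$ and $p$.

Recall that $s+1/p>1$. If $C_3\varrho^{-1/p}\epsilon_0^{s+1/p-1}\le1/2$, each repetition of this argument at least halves $\epsilon$. Then \eqref{eq:beta} forces $\beta_{n_0}=0$, a contradiction. Hence $\epsilon_0^{ps+1-p}>\varrho/(2C_3)^p$. Letting $\epsilon_0\downarrow\ell$ completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:opt}}

We need sharp versions of parts 2 and 3 of Lemma~\ref{lem:fail}. Both are proved in Appendix~C, and neither assumes monotone steps.

\begin{lemma}\label{lem:tilt}
In Example~\ref{ex:ls}, suppose that $\alpha_k\to0$ and $A_k\to\infty$. Then
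\[
R_k\le(1+o(1))\,\frac{2\mu\delta^2}{\sigma^2}\,T_k,\qquad T_k=\sum_{t<k}e^{-2\mu A_{t+1,k}} .
\]
\end{lemma}

Let $h(M)=(\log M-1-1/M)_+$, which is positive exactly when $M>\omega$. For $\lambda>0$ define
\[
M_t=2L\lambda\alpha_t,\qquad\J=\{t:M_t>\omega\},\qquad G(\lambda)=\sum_{t\in\J}\log M_t,\qquad\Psi(\lambda)=\sum_{t\ge1}h(M_t).
\]
The explosion we use multiplies the error by $M_t$ at the times $t\in\J$. Its logarithmic size is $G$, and its cost is $\lambda\sum_{t\in\J}(1+1/M_t)=\lambda(G-\Psi)$. Let $e_\mu$ and $e_L$ be unit eigenvectors of $H$ for $\mu$ and $L$, taken equal if $\mu=L$.

\begin{lemma}\label{lem:expl}
In Example~\ref{ex:ls}, suppose that $\alpha_t=O(t^{-\gamma})$ with $0<\gamma\le1$. For large $\lambda$, put $n=\max\J=O(\lambda^{1/\gamma})$ and $\Pi=e^{G}/(M_1M_n)$.
\begin{enumerate}
\item There is an event $F\in\F_{n+1}$ with $-\log\Pp(F)\le\lambda(G-\Psi)+O(\lambda^{1/\gamma}\log\lambda)$, on which
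\[
c\,\Pi\le|e_\mu^\top D_{n+1}|\le\|D_{n+1}\|\le C\,\Pi .
\]
If the schedule is nonincreasing, then also $\sum_{t\le n}\|D_t\|\le C\,\Pi$ on $F$.
\item If $\gamma>1/2$, then $R_k\le\lambda(G-\Psi)+O(\lambda^{1/\gamma}\log\lambda)$, uniformly over $k>n$ with $\mu A_k\le G-3\log\lambda$.
\end{enumerate}
\end{lemma}

For the schedule \eqref{eq:poly}, $M_t=\omega\,(\bar n/(t+b))^\gamma$ with $\bar n=(2La\lambda/\omega)^{1/\gamma}$. Riemann sums and the definition of $\omega$ give, as $\lambda\to\infty$,
\begin{equation}\label{eq:GPsi}
G\sim(\gamma+\log\omega)\,\bar n,\qquad\Psi\sim\frac{\gamma\,G}{1+\gamma},\qquad\lambda(G-\Psi)\sim\frac{\kappa_\gamma}{aL}G^{1+\gamma}.
\end{equation}
We also have the exact identity
\begin{equation}\label{eq:dual}
\int_0^\infty h(2L\lambda at^{-\gamma})\,dt=\frac{\gamma(\gamma+\log\omega)}{1+\gamma}\,\bar n=\max_{g\ge0}\Big(g-\frac{\kappa_\gamma g^{1+\gamma}}{aL\lambda}\Big).
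\end{equation}

We turn to the theorem. Note that $1/s=s/(1-s)=1+s$ and $1-s^2=s$. With $\Gamma=\kappa_s(\mu/(1-s))^{1+s}/L$, the definition of $\mathbf I^\star$ reads
\begin{equation}\label{eq:Istar}
(\mathbf I^\star)^{1+s}=\Gamma\,(\delta^2/\sigma^2)^s .
\end{equation}
For $\alpha_k=ak^{-s}$, Theorem~\ref{thm:ls} gives $k^{-s}R_k\to\min\{\delta^2/(\sigma^2a),\,\Gamma a^s\}$. Both terms equal $\mathbf I^\star$ at $a=a^\star$.

Now take any schedule with $\liminf_kk^{-s}R_k>\varrho>0$. By Lemma~\ref{lem:main}, $\alpha_t=O(t^{-s})$ and $0<\ell<\infty$. In particular, $A_k\to\infty$. Put $\bar a=(1-s)\ell$. We will show that
\begin{equation}\label{eq:two}
\bar a\le\frac{\delta^2}{\sigma^2\varrho}\qquad\text{and}\qquad\varrho\le\Gamma\bar a^{\,s}.
\end{equation}
By \eqref{eq:Istar}, these imply $\varrho\le\mathbf I^\star$, as required.

\emph{Step 1: late fluctuations.} Summing $T_{t+1}-T_t=1-(1-e^{-2\mu\alpha_t})T_t$ gives $\sum_{t<k}(1-e^{-2\mu\alpha_t})T_t\le k$. By Lemma~\ref{lem:tilt}, $T_t\ge(1-o(1))\varrho\sigma^2t^s/(2\mu\delta^2)$. Therefore
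\[
\sum_{t<k}\alpha_tt^s\le(1+o(1))\frac{\delta^2}{\sigma^2\varrho}\,k .
\]
Summation by parts against the decreasing weights $t^{-s}$ yields the first inequality in \eqref{eq:two}.

\emph{Step 2: explosions.} Define
\[
a_0=\frac{\Gamma\bar a^{1+s}}{\varrho}=\frac{\kappa_s(\mu\ell)^{1+s}}{\varrho L},\qquad\Psi_0(\lambda)=\int_0^\infty h(2L\lambda a_0t^{-s})\,dt .
\]
The function $\Psi_0$ is a positive multiple of $\lambda^{1/s}$. We claim that
\begin{equation}\label{eq:Psi0}
\Psi(\lambda)\le(1+o(1))\Psi_0(\lambda)\qquad\text{as }\lambda\to\infty .
\end{equation}
Only those $\lambda$ with $\Psi\ge\Psi_0$ matter, and for them $G\ge\Psi\ge c\lambda^{1/s}$. Let $k$ be the largest index with $\mu A_k\le G-3\log\lambda$. Then $\mu A_k\sim G$, so $k\ge(1-o(1))(G/(\mu\ell))^{1/(1-s)}$. For large $\lambda$ this exceeds $n=O(G)$. Part 2 of Lemma~\ref{lem:expl} gives
\[
\lambda(G-\Psi)+o(\lambda^{1+1/s})\ge R_k\ge\varrho k^s\ge(1-o(1))\frac{\kappa_sG^{1+s}}{a_0L}.
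\]
Solving for $\Psi$ and maximizing over $G$ by \eqref{eq:dual} proves \eqref{eq:Psi0}.

\emph{Step 3: from $\Psi$ to the total step length.} For $x>0$ put
\[
\Phi(x)=\sum_{t\ge1}(\alpha_t-x)_+,\qquad\Phi_0(x)=\int_0^\infty(a_0t^{-s}-x)_+\,dt .
\]
The function $\Phi_0$ is a multiple of $x^{1-1/s}=x^{-s}$. Since $\alpha_t\le Ct^{-s}$, the ratio $\Phi/\Phi_0$ is bounded on $(0,\infty)$. Let $\phi$ be its upper limit as $x\to0$.

The function $h$ is concave on $[\omega,\infty)$. With $h'(\omega)$ denoting the right derivative, Taylor's formula gives
\[
h'(\omega)(M-\omega)_+=h(M)+\int_\omega^\infty|h''(y)|\,(M-y)_+\,dy .
\]
Put $x=1/(2L\lambda)$ and $M=\alpha_t/x$, and sum over $t$:
\begin{equation}\label{eq:volt}
h'(\omega)\Phi(\omega x)=x\Psi(\lambda)+\int_\omega^\infty|h''(y)|\,\Phi(yx)\,dy .
\end{equation}
The same identity holds for $\Phi_0$ and $\Psi_0$. Dividing that version by $\Phi_0(x)$ shows that
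\[
\Delta:=h'(\omega)\omega^{-s}-\int_\omega^\infty|h''(y)|\,y^{-s}\,dy=\frac{x\Psi_0(\lambda)}{\Phi_0(x)}>0 .
\]
Divide \eqref{eq:volt} by $\Phi_0(x)$ and let $x\to0$. By \eqref{eq:Psi0} and the reverse Fatou lemma,
\[
\phi\,h'(\omega)\omega^{-s}\le\Delta+\phi\int_\omega^\infty|h''(y)|\,y^{-s}\,dy .
\]
Thus $\phi\Delta\le\Delta$, and $\phi\le1$. Finally, with $x=a_0k^{-s}$,
\[
A_k\le kx+\Phi(x)\le(1+o(1))\big(kx+\Phi_0(x)\big)=(1+o(1))\frac{a_0k^{1-s}}{1-s}.
\]
Hence $\bar a\le a_0=\Gamma\bar a^{1+s}/\varrho$. Since $\bar a>0$, this is the second inequality in \eqref{eq:two}. \qed

\section{Conclusions}

When the gradient noise grows linearly with the error and has Weibull tails, the failure probability of SGD is set by a competition between late fluctuations and early explosions. No step-size schedule makes it exponentially small, and the best speed $k^{\gamma_p}$ depends only on the tail index. For Gaussian least squares we found the exact exponents and an exactly optimal schedule, whose power is the reciprocal of the golden ratio.

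The results are asymptotic, and we have not quantified how the offset $b$ and the dimension delay their onset. The exact constant for $\delta>\sigma/\sqrt L$ and $\gamma\le\gamma_1$ is also not determined here.

\appendix

\section*{Appendix A.}

For $r>0$ put $\zeta_t=L+(1+1/r)\xi_t$. Then
\begin{equation}\label{eq:zeta}
\|D_{t+1}-D_t\|\le\alpha_t\zeta_t\max\{\|D_t\|,r\}.
\end{equation}
By Assumption~\ref{as:up}, for all sufficiently small $\theta$ we have $\E[e^{\theta\zeta_t}\mid\F_t]\le2$ and $\E[\zeta_t^2e^{\theta\zeta_t}\mid\F_t]\le C$, with $C$ independent of $\theta$.

\begin{proof}[Proof of Lemma~\ref{lem:step}]
If $\|D_t\|\le r$, then $\|D_{t+1}\|^\lambda\le r^\lambda e^{\theta\zeta_t}$, which gives the claim. Otherwise put $y=\|D_{t+1}\|/\|D_t\|-1$, so that $|y|\le\alpha_t\zeta_t$. We have $2y\le\|D_{t+1}\|^2/\|D_t\|^2-1$ and $D_t^\top\nabla f(X_t)\ge\mu\|D_t\|^2$. Hence $\E[y\mid\F_t]\le-\mu\alpha_t+C\alpha_t^2$. Moreover,
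\[
(1+y)^\lambda\le e^{\lambda y}\le1+\lambda y+\tfrac12\lambda^2\alpha_t^2\zeta_t^2e^{\theta\zeta_t}.
\]
The conditional mean of the right side is at most $1-(\mu-C\theta)\lambda\alpha_t$. It remains to take $\theta\le\eta\mu/C$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fail}]
Let $J_t=\{\xi_t\ge1+L+4(1+\delta)/\alpha_t\}$. By Assumption~\ref{as:low}, $\Pp(J_t\mid\F_t)\ge\exp(-C(1+\alpha_t^{-p}))$. On $J_t$,
\begin{equation}\label{eq:jump}
\|D_{t+1}\|\ge(\alpha_t\xi_t-1-\alpha_tL)(1+\|D_t\|)\ge3(1+\delta)(1+\|D_t\|).
\end{equation}
This proves part 1.

For the other parts, define $\zeta_t$ with $r=\delta$ and put $B=8\sup_x\E[\zeta_t\mid X_t=x]$. We have $\Pp(\alpha_t\zeta_t>1/2\mid\F_t)\le2e^{-c/\alpha_t}$, and these bounds are summable. Choose $t_0$ so that their sum over $t\ge t_0$ is at most $1/4$, and so that $\alpha_t\le1$ for $t\ge t_0$.

Let $U_t=\log\max\{\|D_t\|/\delta,1\}$. By \eqref{eq:zeta}, $U_{t+1}\ge U_t-2\alpha_t\zeta_t$ whenever $\alpha_t\zeta_t\le1/2$. By \eqref{eq:jump}, $U_{t+1}\ge U_t+1$ on $J_t$. Let $t_0\le j\le k$ and $\J\subseteq[j,k)$. Let $\Q$ be the law of the process in which, at each time $t\in\J$, the noise is drawn conditionally on $J_t$. The other transitions are unchanged. By Markov's inequality, the sum of $2\alpha_t\zeta_t$ over $t\in[j,k)\setminus\J$ exceeds $BA_{j,k}$ with conditional probability at most $1/4$. Hence
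\begin{equation}\label{eq:surv}
\Q\left(U_k\ge U_j+|\J|-BA_{j,k}\mid\F_j\right)\ge1/2 .
\end{equation}
With $j=t_0$ and $|\J|>BA_k$, this gives $\Q(\|D_k\|>\delta)\ge1/2$. Since $d\Q/d\Pp\le\exp(C\sum_{t\in\J}\alpha_t^{-p})$, part 3 follows.

For part 2, increase $l$ if necessary so that $1\le A_{l,k}\le2$. Put $\delta'=\delta e^{2B}$, and let $v$ be as in Assumption~\ref{as:low}. Each event
\[
\{\|D_t\|>\delta'\}\cup\{v^\top Z_t\ge(L+3)\delta'\},\qquad l\le t<k,
\]
has probability at least $e^{-C}$ given $\F_t$. If all of them occur, then $\|D_j\|>\delta'$ for some $j\in[l,k]$. Indeed, otherwise $v^\top D_t$ increases by at least $3\delta'\alpha_t$ at every step, and $v^\top D_k\ge2\delta'$, a contradiction. Apply \eqref{eq:surv} with $\J=\emptyset$ at the first such $j$, where $U_j>2B$. This gives $\Pp(\|D_k\|>\delta)\ge\frac12e^{-C(k-l)}$.
\end{proof}

\section*{Appendix B.}

Define $\Omega(\lambda)=\lambda^{-1}\log\sup_{t\ge1}t^{-1}\E\|D_t\|^\lambda$.

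\begin{lemma}\label{lem:mom}
Consider the schedule \eqref{eq:poly}, and let $\lambda\to\infty$.
\begin{enumerate}
\item Under Assumptions~\ref{as:f}--\ref{as:up}, if $\gamma>1-1/p$, then $\Omega(\lambda)\le C\lambda^{1/(p\gamma)}$.
\item In Example~\ref{ex:ls}, $\Omega(\lambda)\le(1+o(1))\Psi(\lambda)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $\theta$ from Lemma~\ref{lem:step} with $r=1$ and $\eta=1/2$. Let $n=O(\lambda^{1/\gamma})$ be the first index with $\lambda\alpha_n\le\theta$. For $t\ge n$ we have $\E\|D_{t+1}\|^\lambda\le\E\|D_t\|^\lambda+2$. It therefore suffices to bound the moments for $t\le n$.

\emph{Part 1.} Put $N_t=1+\|D_t\|$, so that $N_{t+1}\le e^{L\alpha_t}(1+\alpha_t\xi_t)N_t$. Let $h_p(y)=\sup_{z\ge0}(\log(1+yz)-c_1z^p)$. By Assumption~\ref{as:up},
\[
\E\left[(1+\alpha_t\xi_t)^\lambda\mid\F_t\right]\le C_1\exp\left(\lambda h_p(\lambda^{1/p}\alpha_t)\right).
\]
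The function $h_p$ is nondecreasing and at most $C+\log(1+y)$. For $p>1$ it is also at most $Cy^{p/(p-1)}$, and for $p=1$ it vanishes on $[0,c_1]$. Since $\gamma>1-1/p$, the integral $\int_0^\infty h_p(t^{-\gamma})\,dt$ is finite. Hence $\sum_th_p(\lambda^{1/p}\alpha_t)\le C\lambda^{1/(p\gamma)}$. For $t\le n$ we obtain
\[
\log\E N_t^\lambda\le C\left(\lambda+\lambda A_n+n+\lambda^{1+1/(p\gamma)}\right).
\]
The first three terms are $O(\lambda^{1/\gamma}\log\lambda)$, and $1/\gamma<1+1/(p\gamma)$.

\emph{Part 2.} Put
\begin{equation}\label{eq:q}
q_t=\tfrac12\left(u_t^\top H^{-1}u_t+\varepsilon_t^2\right),
\end{equation}
so that $\E e^{\vartheta q_t}<\infty$ for every $\vartheta\in(0,1)$. With $y=2L\alpha_tq_t$, we have $\alpha_t\|u_t\|^2\le y$ and $\alpha_t\|u_t\||\varepsilon_t|\le y/(2\sqrt L)$. Now let $N_t=\max\{\|D_t\|,\lambda\}$. From \eqref{eq:ls} and $y\le2\max\{1,y-1\}$,
\[
N_{t+1}\le\Big(1+\frac{\sigma}{\lambda\sqrt L}\Big)\max\{1,y-1\}\,N_t .
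\]
For every $M>0$, the maximum over $y\ge0$ of $\log\max\{1,y-1\}-y/M$ equals $h(M)$. Take $M=M_t/\vartheta$, for which $\lambda y/M=\vartheta q_t$. This gives
\[
\E\left[(N_{t+1}/N_t)^\lambda\mid\F_t\right]\le C_\vartheta\,e^{\lambda h(M_t/\vartheta)}.
\]
For large $\lambda$ and $t\le n$, it follows that $\log\E N_t^\lambda\le\lambda\log\lambda+O(n)+\lambda\Psi(\lambda/\vartheta)$. By \eqref{eq:GPsi}, the right side is $(\vartheta^{-1/\gamma}+o(1))\lambda\Psi(\lambda)$. Let $\vartheta\uparrow1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
\emph{Upper bound on $R_k$.} For $\gamma<1$, part 2 of Lemma~\ref{lem:fail} with $k-l=\lceil1/\alpha_k\rceil$ gives $R_k\le Ck^\gamma$. For every $\gamma$, part 3 applied to the first $\lfloor BA_k\rfloor+1$ indices from $t_0$ gives $R_k\le CA_k^{1+p\gamma}$.

\emph{Lower bound on $R_k$.} We may suppose that $\gamma>1-1/p$. If this fails, replace $p$ by a number $\tilde p\ge1$ slightly below $1/(1-\gamma)$. Assumption~\ref{as:up} remains true, and $(1-\gamma)(1+\tilde p\gamma)>\gamma$, so the claimed speed is $k^\gamma$ for both $p$ and $\tilde p$.

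Fix $r<\delta$ and $\eta\in(0,1)$, and use \eqref{eq:split} with
\begin{equation}\label{eq:m}
m=\lceil k/\log k\rceil\ \text{ if }\gamma<1,\qquad m=\lceil e^{\sqrt{\log k}}\rceil\ \text{ if }\gamma=1 .
\end{equation}
In both cases $A_{m,k}\sim A_k$. We bound the sum in \eqref{eq:split} by \eqref{eq:E}. For $\gamma<1$, the terms with $\tau\le k/2$ are at most $2e^{-ck/\log k}$, and the others are at most $2e^{-ck^\gamma}$. For $\gamma=1$, all terms are at most $2e^{-cm}$, and $m$ grows faster than every power of $\log k$.

For the first term of \eqref{eq:split}, if $1\le\lambda\le\theta/\alpha_m$, then \eqref{eq:O} gives
\begin{equation}\label{eq:early}
-\log\Pp(O_{m,k})\ge\lambda\left[(1-\eta)\mu A_{m,k}-\Omega(\lambda)+\log r\right]-\log m .
\end{equation}
Take $\lambda=\epsilon A_k^{p\gamma}$. Since $p(1-\gamma)<1$, we have $\lambda\alpha_m\to0$. By Lemma~\ref{lem:mom}, $\Omega(\lambda)\le C\epsilon^{1/(p\gamma)}A_k$. For small $\epsilon$, the right side of \eqref{eq:early} is therefore at least $cA_k^{1+p\gamma}$.
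\end{proof}

\section*{Appendix C.}

In Example~\ref{ex:ls}, $\E[D_{t+1}\mid\F_t]=(I-\alpha_tH)D_t$, and
\begin{equation}\label{eq:second}
\E\left[\|D_{t+1}\|^2\mid\F_t\right]\le(1-2\mu\alpha_t+C\alpha_t^2)\|D_t\|^2+C\alpha_t^2 .
\end{equation}
We use the Paley--Zygmund inequality in the form $\Pp(Y>\E Y/2)\ge(\E Y)^2/(4\E Y^2)$, valid for real $Y$ with $\E Y>0$.

\begin{proof}[Proof of Lemma~\ref{lem:tilt}]
Fix $\delta'>\delta$ and an index $t_1$ from which all steps are sufficiently small. Put $\pi_t=\prod_{j=t+1}^{k-1}(1-\mu\alpha_j)$ and $v_t=2\delta'\pi_te_\mu$. Let $\Q$ be the law obtained by shifting the conditional mean of $\sigma\varepsilon_t$, given $u_t$, to $u_t^\top v_t$, for $t_1\le t<k$. Its relative entropy is
\[
\mathrm{KL}(\Q\|\Pp)=\sum_{t=t_1}^{k-1}\frac{\mu\|v_t\|^2}{2\sigma^2}\le\frac{2\mu\delta'^2}{\sigma^2}T_k .
\]
Under $\Q$, the mean $\bar D_t$ of $D_t$ satisfies $\bar D_{t+1}=(I-\alpha_tH)\bar D_t+\mu\alpha_tv_t$. It is bounded uniformly in $t$ and $k$. Since $2\mu\alpha_t\pi_t^2\ge\pi_t^2-\pi_{t-1}^2$ and $\pi_{t_1-1}\to0$,
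\[
e_\mu^\top\bar D_k=o(1)+\delta'\sum_{t=t_1}^{k-1}2\mu\alpha_t\pi_t^2\ge\delta'-o(1).
\]
The centered noise under $\Q$ has conditional second moment at most $C(1+\|D_t-v_t\|^2)$. So $V_t=\E_\Q\|D_t-\bar D_t\|^2$ satisfies $V_{t+1}\le(1-\mu\alpha_t)V_t+C\alpha_t^2$ for $t\ge t_1$, which implies $V_k\to0$. Hence $\Q(\|D_k\|>\delta)\to1$.

The data processing inequality gives $\Q(\|D_k\|>\delta)\,R_k\le\mathrm{KL}(\Q\|\Pp)+\log2$. Since $T_k\to\infty$ and $\delta'>\delta$ was arbitrary, the lemma follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:expl}]
\emph{Part 1.} For large $\lambda$, the set $\J$ contains $1,2,3$, and $\Pi\ge M_2\to\infty$. Since $e_L^\top D_2\ne0$ almost surely, there is $r_0>0$ such that $r_0\le|e_L^\top D_2|\le\|D_2\|\le1/r_0$ with probability at least $1/2$.

For $2\le t<n$, set $\bar u_t=\sqrt{(1+M_t)/\alpha_t}\;e_L$ if $t\in\J$, and $\bar u_t=0$ otherwise. Set $\bar u_n=(e_L+e_\mu)/\sqrt{2\alpha_n}$ if $\mu<L$, and $\bar u_n=0$ if $\mu=L$. All these vectors have norm $O(\sqrt\lambda)$. Let $F$ be the event that $D_2$ is as above and
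\[
\|u_t-\bar u_t\|\le\lambda^{-1-1/\gamma},\qquad|\varepsilon_t|\le\lambda^{-1-1/\gamma},\qquad2\le t\le n .
\]
The condition at time $t$ has probability at least $\exp(-\frac12\bar u_t^\top H^{-1}\bar u_t-O(\log\lambda))$. The quantity $\frac12\bar u_t^\top H^{-1}\bar u_t$ equals $\lambda(1+1/M_t)$ for $t\in\J\setminus\{1,n\}$, and it is $O(\lambda)$ for $t=n$. Independence gives the bound on $\Pp(F)$.

Step $t$ acts linearly on $(D_t,1)\in\mathbb R^{d+1}$. On $F$, its matrix is within $\epsilon=O(\lambda^{-1/2-1/\gamma})$ of $P_t=\mathrm{diag}(I-\alpha_t\bar u_t\bar u_t^\top,1)$ in operator norm. For $t\in\J\setminus\{1,n\}$, the matrix $P_t$ multiplies $e_L$ by $-M_t$ and fixes the orthogonal complement. The other $P_t$ with $t<n$ are the identity. The matrix $P_n$ has norm one. It maps $e_L$ to $(e_L-e_\mu)/2$ if $\mu<L$, and to $e_L=e_\mu$ otherwise.

All $\|P_t\|$ are at least one, and their product is $\Pi$. So the product of the actual matrices differs from $P_n\cdots P_2$ by at most $((1+\epsilon)^n-1)\Pi=o(\Pi)$. Hence, on $F$,
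\[
D_{n+1}=\pm\Pi\,(e_L^\top D_2)\,(I-\alpha_n\bar u_n\bar u_n^\top)e_L+o(\Pi),
\]
which gives the bounds on $D_{n+1}$. In the same way, $\|D_t\|\le C\prod_{j=2}^{t-1}\|P_j\|$ for $t\le n$. For a nonincreasing schedule, $\J=\{1,\dots,n\}$, so these products grow by a factor at least $\omega$ per step. Their sum is at most $C\Pi$.

\emph{Part 2.} Here $\sum_t\alpha_t^2<\infty$. Put $Y_0=\Pi e^{-\mu A_{n+1,k}}$. Since $M_1M_n=O(\lambda^2)$, the hypothesis gives $Y_0\ge c\lambda$. On $F$,
\[
\left|\E[e_\mu^\top D_k\mid\F_{n+1}]\right|=|e_\mu^\top D_{n+1}|\prod_{t=n+1}^{k-1}(1-\mu\alpha_t)\ge cY_0 .
\]
By \eqref{eq:second}, $\E[\|D_k\|^2\mid\F_{n+1}]\le C(Y_0^2+1)$ on $F$. The Paley--Zygmund inequality now gives $\Pp(\|D_k\|>\delta\mid F)\ge c$ for large $\lambda$.
\end{proof}

\section*{Appendix D.}

\begin{lemma}\label{lem:W}
In Example~\ref{ex:ls}, let $W_t=\min\{\|D_t\|^2/\sigma^2,\,1/L\}$. For each $\vartheta\in(0,1)$,
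\[
\E\left[\exp\left(\vartheta(W_{t+1}-W_t)/\alpha_t\right)\mid\F_t\right]\le1+C_\vartheta\alpha_t .
\]
\end{lemma}

\begin{proof}
The claim is clear if $W_t=1/L$, so suppose that $W_t<1/L$. Drop the index $t$ where convenient, and put $z=u^\top D$, $w=\sigma\varepsilon-z$ and $\chi=\alpha\|u\|^2$. By \eqref{eq:ls},
\begin{equation}\label{eq:dW}
(W_{t+1}-W_t)/\alpha\le(2zw+\chi w^2)/\sigma^2 .
\end{equation}

\emph{Case 1: $\chi\le1-\vartheta$.} Given $u$ and $\F_t$, the variable $w$ is $N(-z,\sigma^2)$. A Gaussian integral gives
\[
\E\left[e^{\vartheta(2zw+\chi w^2)/\sigma^2}\mid u,\F_t\right]=\frac1{\sqrt{1-2\vartheta\chi}}\exp\left(\frac{z^2}{2\sigma^2}\Big[\frac{(2\vartheta-1)^2}{1-2\vartheta\chi}-1\Big]\right).
\]
Here $1-2\vartheta\chi\ge\max\{1/2,(2\vartheta-1)^2\}$, so the right side is at most $1+2\chi$. This case contributes at most $1+2\alpha\operatorname{tr}H$.

\emph{Case 2: $\chi>1-\vartheta$.} With $q$ as in \eqref{eq:q}, we have $q>(1-\vartheta)/(2L\alpha)$. We claim that $W_{t+1}-W_t\le\alpha q$. This is clear if $\alpha q\ge1/L$. Otherwise $\chi\le2L\alpha q<2$ and $\varepsilon^2\le2q-\chi/(\alpha L)\le(2-\chi)q$, so
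\[
2zw+\chi w^2=2\sigma\varepsilon w-(2-\chi)w^2\le\frac{\sigma^2\varepsilon^2}{2-\chi}\le\sigma^2q .
\]
The claim follows from \eqref{eq:dW}. This case contributes at most $\frac{2L\alpha}{1-\vartheta}\E[qe^{\vartheta q}]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ls}]
\emph{Upper bound on $R_k$.} For $\gamma<1$ we have $1/\alpha_{k+1}-1/\alpha_k\to0$. The Stolz--Ces\`aro theorem, applied to $\sum_{t<k}e^{2\mu A_{t+1}}$ and $e^{2\mu A_k}/\alpha_k$, gives $T_k\sim1/(2\mu\alpha_k)$. So Lemma~\ref{lem:tilt} bounds $R_k$ by the first term of \eqref{eq:exact}, up to a factor $1+o(1)$.

For $\gamma>1/2$, fix $\eta>0$ and choose $\lambda$ with $G(\lambda)\sim(1+\eta)\mu A_k$. Then $n=O(A_k)=o(k)$. Part 2 of Lemma~\ref{lem:expl} and \eqref{eq:GPsi} bound $R_k$ by the second term, up to a factor $(1+\eta)^{1+\gamma}+o(1)$. Let $\eta\downarrow0$. For large $k$, the second term is the smaller one when $\gamma=1$, and the first is smaller when $\gamma\le1/2$. All cases are thus covered.

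\emph{Lower bound on $R_k$.} Fix $r<\delta$ and use \eqref{eq:split} with $m$ from \eqref{eq:m}. Choose $\lambda\asymp A_k^\gamma$ with $G(\lambda)\sim\mu A_k$. Then $\lambda\alpha_m\to0$. By \eqref{eq:early} and Lemma~\ref{lem:mom},
\[
-\log\Pp(O_{m,k})\ge\lambda\left[(1-\eta)G-\Psi\right]-o(\lambda G)
\]
for every $\eta\in(0,1)$. By \eqref{eq:GPsi}, $-\log\Pp(O_{m,k})$ is therefore at least $1-o(1)$ times the second term of \eqref{eq:exact}. If $\gamma>\gamma_1$, the bounds in Appendix~B show that the sum in \eqref{eq:split} is negligible, and the proof is complete.

Now let $\gamma\le\gamma_1$ and $\delta\le\sigma/\sqrt L$. The terms with $\tau\le k/2$ are again negligible. For $\tau>k/2$ we have $\alpha_\tau\le2\alpha_k$. By \eqref{eq:E}, there is a constant $T$ such that the terms with $A_{\tau+1,k}\ge T$ are at most $2\exp(-\delta^2/(\sigma^2\alpha_k))$.

The remaining terms have $k-\tau\le1+T/\alpha_k=o(k)$, so $\alpha_\tau\sim\alpha_k$ uniformly. By Jensen's inequality, Lemma~\ref{lem:W} remains true for $t\ge\tau$ when $\vartheta/\alpha_t$ is replaced by the smaller number $\vartheta/\alpha_\tau$. Iterating it from $\tau$ to $k$ and using Markov's inequality,
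\[
\Pp\left(\|D_\tau\|\le r,\ \|D_k\|>\delta\right)\le\exp\Big(C_\vartheta(T+1)-\frac{\vartheta(\delta^2-r^2)}{\sigma^2\alpha_\tau}\Big).
\]
There are at most $k$ terms, and $\log k=o(1/\alpha_k)$. Let $k\to\infty$, and then $\vartheta\uparrow1$ and $r\downarrow0$.
\end{proof}

\section*{Appendix E.}

\begin{proof}[Proof of Theorem~\ref{thm:avg}]
Since $\gamma<1$, we have $A_{m,t}\ge ct^{1-\gamma}$ for $t\ge2m$. Hence
\begin{equation}\label{eq:sum}
\sum_{t\ge m}e^{-\mu A_{m,t}/2}\le Cm .
\end{equation}

\emph{Upper bound on the probability.} Take $r=\delta/4$, $\eta=1/2$ and $m=\lceil e^{\sqrt{\log k}}\rceil$. Consider the event that $E_{\tau,t}\cap\{\|D_t\|>\delta/2\}$ occurs for some $m\le\tau<t\le k$. By \eqref{eq:E}, its probability is at most $2k^2e^{-cm^\gamma}$, which is negligible. Outside this event,
\[
\sum_{t\le k}\|D_t\|\le\frac{k\delta}2+Y,\qquad Y=\sum_{t<m}\|D_t\|+\sum_{t=m}^k\|D_t\|\,1_{O_{m,t}} .
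\]
Choose $\lambda\asymp(\log k)^\gamma$ with $G(\lambda)\sim\log k$, so that $\lambda\alpha_m\to0$. Minkowski's inequality, \eqref{eq:O} and \eqref{eq:sum} give $(\E Y^\lambda)^{1/\lambda}\le Cm^2e^{\Omega(\lambda)}$. By Markov's inequality, Lemma~\ref{lem:mom} and \eqref{eq:GPsi},
\[
-\log\Pp(Y>k\delta/2)\ge(1-o(1))\,\lambda(G-\Psi)\sim\frac{\kappa_\gamma}{aL}(\log k)^{1+\gamma}.
\]

\emph{Lower bound on the probability.} Fix $\eta>0$ and choose $\lambda$ with $G(\lambda)\sim(1+\eta)\log k$. In Lemma~\ref{lem:expl} we then have $n=O(\log k)$ and $\Pi/k\to\infty$. Put $Y'=e_\mu^\top\sum_{t\le k}D_t$. On $F$,
\[
\left|\E[Y'\mid\F_{n+1}]\right|\ge c\,\Pi\sum_{t=n+1}^k\ \prod_{j=n+1}^{t-1}(1-\mu\alpha_j)-C\,\Pi .
\]
The sum tends to infinity, so the right side exceeds $\Pi$ for large $k$. By \eqref{eq:second}, for $t>n$ the conditional $L^2$ norm of $D_t$ is at most $C\Pi e^{-\mu A_{n+1,t}/2}+C$. By \eqref{eq:sum}, that of $Y'$ is at most $C(n\Pi+k)\le Cn\Pi$. The Paley--Zygmund inequality gives $\Pp(|Y'|>\Pi/2\mid F)\ge c/n^2$. Since $\Pi/2>k\delta$ for large $k$,
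\[
-\log\Pp\left(\|\overline X_k-x^\star\|>\delta\right)\le(1+o(1))\frac{\kappa_\gamma}{aL}\big((1+\eta)\log k\big)^{1+\gamma}.
\]
Let $\eta\downarrow0$.
\end{proof}

\section*{Appendix F.}

\begin{proof}[Proof of Proposition~\ref{prop:batch}]
Let $m_t=\lceil t^\nu\rceil$, and let $\bar\xi_t$ be the norm of the averaged noise divided by $1+\|D_t\|$. Each normalized coordinate is an average of $m_t$ conditionally independent, centered, uniformly sub-exponential variables. So there is $c_0>0$ such that
\begin{equation}\label{eq:batch}
\E\left[e^{y\bar\xi_t}\mid\F_t\right]\le2d\,e^{Cy^2/m_t},\qquad0\le y\le c_0m_t .
\end{equation}
Put $r=\delta/2$. The exact gradient step contracts distances by the factor $1-\alpha\mu$, so
\[
\|D_{t+1}\|\le\left(1-\alpha\mu+\alpha(1+1/r)\bar\xi_t\right)\max\{\|D_t\|,r\}.
\]
By \eqref{eq:batch}, there is $\theta>0$ such that, for large $\lambda$ and $t\ge n:=\lceil(\lambda/\theta)^{1/\nu}\rceil$,
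\[
\E\|D_{t+1}\|^\lambda\le e^{-\lambda\alpha\mu/2}\,\E\|D_t\|^\lambda+r^\lambda .
\]
For $t<n$ we have $m_t\le C\lambda$, and
\[
\Big(\frac{1+\|D_{t+1}\|}{1+\|D_t\|}\Big)^\lambda\le(1+\alpha\bar\xi_t)^\lambda\le\Big(1+\frac{\alpha\lambda}{c_0m_t}\Big)^\lambda e^{c_0m_t\bar\xi_t}.
\]
Using \eqref{eq:batch} and $\sum_{t<n}\log(1+C\lambda/t^\nu)=O(n)$, we get $\E\|D_n\|^\lambda\le e^{C\lambda n}$. Take $\lambda=\epsilon T^\nu$, with $\epsilon$ so small that $n\le T/2$ and $Cn\le\alpha\mu T/8$ for large $T$. Then
\[
\E\|D_T\|^\lambda\le e^{-\lambda\alpha\mu T/8}+Tr^\lambda\le(T+1)r^\lambda .
\]
Thus $\Pp(\|D_T\|>\delta)\le(T+1)2^{-\lambda}$, and $\lambda\asymp k^{\nu/(1+\nu)}$.
\end{proof}

\end{document}
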